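\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{\tilde v}

\title{Exact Deviation from Optimality in Large Balanced Matching Markets for Flexible Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines how closely an online algorithm can approach the oracle when flexible loads, each with a deadline and a criticality (waiting cost), are matched to renewable generation in a large market near balance. Generation and arrivals are i.i.d.\ with light tails and combined variance of at least Poisson order, waiting times are bounded, and the horizon is long. The ratio $\eps$ of the standard deviation of net load to mean demand tends to zero. Suppose that the flexibility offered by loads with criticality in $(0,\lambda]$ grows like $\lambda^\alpha$ near zero. When mean generation equals mean demand, we prove that the best competitive ratio is $1-(A+o(1))\eps^r$, with $A>0$ in closed form. There are two cases: (i) $r=1+1/(2\alpha+1)$ if no load can wait for free, and (ii) $r=3-1/(2\alpha+1)$ if a positive share can. For $\alpha=1$ the rates are $4/3$ and $8/3$, whereas the earlier guarantee was linear. We also find the leading term throughout the transition away from balance. One algorithm, which caps the backlog and fills it with the least critical loads, attains these values. It admits payments that make truthful reporting of deadline and criticality a dominant strategy. In case (i) at balance, we identify the power of $1/\eps$ at which the length of a perfect forecast begins to matter.
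\end{abstract}

\section{Introduction}
A distribution system with substantial wind and solar generation can buy less from the upstream grid if some of its loads wait. Waiting has a cost, which differs among loads, and every load has a deadline. A matching platform must therefore decide how many loads to keep waiting, and which ones, before it knows the future generation.

Muthirayan, Parvania and Khargonekar \cite{mpk} proposed to judge such a platform by the rate at which its competitive ratio approaches one as randomness decreases. They gave algorithms with linear guarantees, which leaves open what the best algorithm can achieve. We find the best rate and its constant for large markets in which mean generation is close to mean demand. Under our assumptions this is the hardest scenario.

\subsection{Related Work}
Let $\mu_n$ and $\mu_s$ be mean demand and mean generation, and let $\sigma$ be their combined standard deviation. The bound in \cite{mpk} on the deviation from optimality is $O(\sigma)$ for $\mu_n<\mu_s$. For $\mu_n\ge\mu_s$ it is $O(\sigma)+O(\mu_n-\mu_s)$, provided that later arrivals are more critical. The subsequent work in \cite{drl} learns matching policies and evaluates them numerically. Scheduling and pricing of deferrable loads are studied in \cite{sub,bitar}. The authors of \cite{mrd} ask which batteries a population of identical deferrable loads can emulate. Our first theorem is also a battery equivalence, but it accounts for heterogeneous waiting costs.

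The closest work on the online side is the heavy-traffic analysis of queues with finitely many classes and delay or buffer limits \cite{pkh,atar}. In particular, Atar and Shifrin \cite{atar} reduce such a queue to a scalar Brownian problem with convex holding cost, whose threshold solution is due to Harrison and Taksar \cite{ht}. Our algorithm has the same structure, and our online bounds use a discrete form of their verification argument. In contrast to these works, we treat a continuum of criticalities and compare with the oracle. In one of our two cases the online and oracle costs agree to first order, so a diffusion limit alone cannot give their difference.

The value of future information for a queue with one class and linear waiting cost is studied in \cite{ssx,xu,ata}. Our decomposition of the oracle extends the stack interpretation in \cite{ssx} and the pathwise lookahead approach of \cite{ata} to convex costs. We borrow three further ideas. Our drift identity, at zero drift, is the zero-bias identity of \cite{gr}. The link between power potentials and stable laws is classical \cite{mo}. Our payments follow the principle of descending clock auctions \cite{ms}.

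\subsection{Contribution and Paper Structure}
Our main results, Theorems 2 and 3, give the leading term of the smallest deviation from optimality over all online algorithms. They hold for large i.i.d.\ markets with light tails and bounded waiting times, when the criticality law behaves like a power near zero. The optimal rate is set by the least critical loads, and every value in $(1,2)\cup(2,3)$ occurs. No relation between arrival order and criticality is needed. To our knowledge, neither these rates nor a matching impossibility bound was known for this market.

The proofs have two parts. First, we show that the market behaves like a single battery with a convex holding cost (Theorem 1). This reduction is deterministic, so it applies to the oracle as well as to online algorithms. Second, we compute the oracle's cost for that battery, to second order where necessary. The same tools determine the useful forecast length at balance when no load waits for free (Theorem 4). Finally, we remove the assumption in \cite{mpk} that deadlines and criticalities are reported truthfully (Theorem 5).

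Section II gives the models. Section III gives the algorithm and the theorems. Section IV works out an example, and Section V concludes. The proofs are in the appendices.

\section{Generation and Flexible Load Models}
\subsection{Supply Model}
We use the market of \cite{mpk}, over periods $t=1,\dots,T$. Grid energy is unlimited and costs $c$ per unit. We choose the unit of money so that $c=1$. Renewable generation $S_t$ is free and is lost unless it is used in period $t$. The $S_t$ are i.i.d.\ nonnegative integers with mean $\mu_s$ and variance $\sigma_s^2$.

\subsection{Flexible Load Model}
In period $t$, $n_t$ loads arrive, each requiring one unit of energy. The $n_t$ are i.i.d., independent of generation, with mean $\mu_n$ and variance $\sigma_n^2$. Load $k$ has an arrival time $a^k$, a deadline $d^k$ and a criticality $b^k\in[0,1]$. It must be served in a period $t$ with $a^k\le t\le\min\{d^k,T\}$, and is then willing to pay $1-b^k(t-a^k)>0$. Its \emph{laxity} $\ell^k=d^k-a^k$ is at most a fixed integer $L$. The types $(\ell^k,b^k)$ are i.i.d.\ and independent of $(n_t,S_t)$. The laxity and criticality of a load may be dependent. Put
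\[
N=\mu_n,\qquad \sigma^2=\sigma_n^2+\sigma_s^2,\qquad \eps=\sigma/N,\qquad v=\eps^2/2 .
\]
From now on energy is measured in multiples of $N$, so each load has \emph{mass} $1/N$. The net load is $x_t=(n_t-S_t)/N$. It has mean $\Delta=(\mu_n-\mu_s)/N$ and standard deviation $\eps$. All limits are taken along a sequence of markets with $\eps\to0$.

\begin{assumption}
For a fixed $K$, we have $\sigma^2\ge N/K$, $\mu_s\ge N/2$, $\E e^{|n_t-\mu_n|/(K\sigma)}\le2$ and $\E e^{|S_t-\mu_s|/(K\sigma)}\le 2$.
\end{assumption}

This covers Poisson arrivals and generation, and also larger fluctuations caused by common weather. It forces $N\to\infty$. The flexibility of the population is described by
\begin{equation}
g(\lambda)=\E[\ell\,\II\{b\le\lambda\}],\qquad g_0=g(0),\qquad h(q)=\int_0^1(q-g(\lambda))^+\,d\lambda\quad(q\in\mathbb R).
\end{equation}
Here $g(\lambda)$ is the mean backlog if all loads of criticality at most $\lambda$, and no others, wait until their deadlines. Thus $g_0$ is the backlog available for free, and $h(q)$ is the cost per period of the cheapest backlog of mass $q$.

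\begin{assumption}
The law of $(\ell,b)$ is fixed, and $g(\lambda)-g_0\sim\kappa\lambda^\alpha$ as $\lambda\downarrow0$, for some $\kappa,\alpha>0$.
\end{assumption}

We will use the constants
\begin{equation}
\beta=\frac1\alpha,\qquad \theta=\frac{\alpha}{2\alpha+1},\qquad R=\kappa^{1-2\theta}v^\theta,\qquad
r=\begin{cases}2-2\theta,&g_0=0,\\ 2+2\theta,&g_0>0.\end{cases}
\end{equation}

\begin{assumption}
The horizon satisfies $T\eps^r\to\infty$.
\end{assumption}

\section{Online Matching Algorithm}
An online algorithm sees the generation, arrivals and types up to the current period. It may randomize and may know all distributions. The oracle $M_o$ sees the whole realization and schedules optimally. Social welfare $W$ is the total willingness to pay less the cost of grid energy.

A load is \emph{held} at $t$ if it has arrived by $t$ and is served after $t$. Let $Q_t$ be the held mass, so that $Q_0=Q_T=0$. Let $B_t$ be the sum of the criticalities of the held loads, divided by $N$. It is always best to use renewable energy first, so the grid supplies $(Q_{t-1}+x_t-Q_t)^+$. Hence $\E W[M]=NT(1-C[M])$, where
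\begin{equation}
C[M]=\frac1T\,\E\sum_{t=1}^T\big[(Q_{t-1}+x_t-Q_t)^++B_t\big].
\end{equation}
Energy balance, and the option of serving every load on arrival, give $\Delta^+\le C[M_o]\le\Delta^++\eps$.

\begin{definition}
The \emph{deviation from optimality} of $M$ is one minus its competitive ratio,
\[
D[M]=1-\frac{\E W[M]}{\E W[M_o]}=\frac{C[M]-C[M_o]}{1-C[M_o]} .
\]
The infima of $D[M]$ and $C[M]$ over online algorithms are denoted by $D^*$ and $C^*$.
\end{definition}

Our algorithm has one parameter, a cap $\bar q\ge0$ that is a multiple of $1/N$. It starts from $q_0=0$.

\medskip\hrule\smallskip
\noindent\textbf{Matching Algorithm $M_{\bar q}$}
\smallskip\hrule\smallskip
\begin{enumerate}
\item Set the target $q_t=\min\{\bar q,(q_{t-1}+x_t)^+\}$ if $t<T$, and $q_T=0$.
\item List the unserved loads with $d^k>t$ by increasing criticality. Break ties by placing later deadlines first, and then by a fixed order of the loads.
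\item Hold the first $Nq_t$ listed loads, or all of them if there are fewer.
\item Serve every other unserved load, using renewable energy first and grid energy for the rest.
\end{enumerate}
\smallskip\hrule\medskip

The priority order is that of \cite{mpk}, except that expiring loads also get access to renewable energy. Steps 2--4 can be run with any nonnegative targets that are multiples of $1/N$ and end with $q_T=0$. We call this \emph{tracking} the targets.

Call a period \emph{$\rho$-regular} if, for all $1\le i\le L$ and $\lambda\in[0,1]$, the mass of its arrivals with $\ell\ge i$ and $b\le\lambda$ is within $\rho$ of $\PP(\ell\ge i,b\le\lambda)$. Put $\rho'=6L^2\rho$.

\begin{theorem}
{\it Let $\rho>0$ and $2L\le t<T$, and let the periods $t-2L+1,\dots,t$ be $\rho$-regular. The following hold for every generation sequence.

(i) Every schedule satisfies $B_t\ge h(Q_t-\rho')$.

(ii) If $q_i\le q_{i-1}+\rho$ for $t-L<i\le t$, and $q_t\le g(1)-\rho'$, then tracking gives $Q_t=q_t$ and $B_t\le h(q_t+\rho')$.}
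\end{theorem}

The proof is in Appendix A. Up to the shift $\rho'$, individual deadlines and criticalities can thus be replaced by one state variable with holding cost $h$. From now on, $\rho$ is the least multiple of $1/N$ that is at least $\eps\log^2(1/\eps)$.

\subsection{Online Algorithm for the Case $g_0=0$}
Put $H(z)=(z^+)^{1+\beta}/(1+\beta)$. For $\delta\in\mathbb R$, define $z_\delta>0$ by
\begin{equation}
\int_0^{z_\delta}\big(H(z_\delta)-H(z)\big)e^{\delta z}\,dz=1. \label{zd}
\end{equation}
For $s>0$, let $u$ be the bounded solution on $[0,\infty)$ of
\begin{equation}
u''+\delta u'=s\,(z^+)^\beta u,\qquad u(0)=1, \label{ode}
\end{equation}
and put $\psi_\delta(s)=-u'(0)$. Let $V_\delta$ be the distribution function of the measure on $[0,\infty)$ whose Laplace transform is $\psi_\delta(s)/s$. The proof shows that these objects exist.

\begin{theorem}
{\it Let Assumptions 1--3 hold with $g_0=0$, and let $\Delta R/v\to\delta\in[-\infty,\infty]$. Then
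\begin{equation}
D^*=\big(\Phi(\delta)+o(1)\big)\frac vR,\qquad \frac vR=\kappa^{2\theta-1}\Big(\frac{\eps^2}{2}\Big)^{1-\theta},
\end{equation}
where $\Phi(\delta)=\delta+H(z_\delta)-V_\delta(1)$ for finite $\delta$, and $\Phi(\pm\infty)=0$. The same expansion holds for $D[M_{\bar q}]$ with a suitable cap. For finite $\delta$, any cap $\bar q\sim z_\delta R$ is suitable. When $\delta=0$, and in particular when $\mu_n=\mu_s$,
\begin{equation}
z_0=\theta^{-\theta},\qquad
\Phi(0)=\frac{\theta^\theta}{1-\theta}\Big(1-\frac{\theta^\theta}{\Gamma(1+\theta)}\Big)>0,\qquad
\frac{C[M_o]}{C^*}\to\frac{\theta^\theta}{\Gamma(1+\theta)}. \label{closed}
\end{equation}}
\end{theorem}

The proof is in Appendix B. The optimal rate at balance is $r=1+1/(2\alpha+1)$. To see where it comes from, note that a backlog confined to $[0,q]$ overflows at rate about $v/q$ and has waiting cost of order $q^{1+\beta}$. The two are comparable when $q$ is of order $R$. The theorem shows that the oracle saves a fixed fraction of the resulting cost, and that this fraction depends only on $\alpha$. Since $r\downarrow1$ as $\alpha\to\infty$, no rate above the linear one holds for all populations.

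\subsection{Online Algorithm for the Case $g_0>0$}
Put $\chi(\delta)=(\delta/2)^2/\sinh^2(\delta/2)$, with $\chi(0)=1$ and $\chi(\pm\infty)=0$.

\begin{theorem}
{\it Let Assumptions 1--3 hold with $g_0>0$, and let $\Delta g_0/v\to\delta\in[-\infty,\infty]$. Then
\begin{equation}
D^*=\Big(\frac{\chi(\delta)}{(1+\theta)\,\theta^{2\theta}\,\Gamma(1-\theta)}+o(1)\Big)\frac{vR}{g_0^2},\qquad vR=\kappa^{1-2\theta}\Big(\frac{\eps^2}{2}\Big)^{1+\theta}.
\end{equation}
The same expansion holds for $D[M_{\bar q}]$ with $\bar q=\lfloor N(g_0-\rho')\rfloor/N$ if $\Delta\le\rho/2$, and $\bar q=0$ otherwise.}
\end{theorem}

This is also proved in Appendix B. The optimal rate at balance is now $r=3-1/(2\alpha+1)$. Both the algorithm and the oracle pay $v/g_0$ to first order. The oracle gains only by recognizing short occasions on which it pays to exceed the free backlog.

Every sequence of markets has a subsequence along which the scaled imbalance converges in $[-\infty,\infty]$. Therefore, under Assumptions 1--3, $D^*=O(\eps^r)$ in every generation-load scenario, with no offset in $\mu_n-\mu_s$. This order is attained at balance.

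\subsection{Forecasts and Private Information}
Let $D^*_w$ be the least deviation of an algorithm that knows, in period $t$, all generation, arrivals and types up to period $t+w$.

\begin{theorem}
{\it Let Assumptions 1--3 hold with $g_0=0$ and $\mu_n=\mu_s$, and let $w=\lceil\eps^{-\tau}\rceil$ for a fixed $\tau\ge0$. If $\tau<2/(2\alpha+1)$, then $D^*_w\sim D^*$. If $\tau>2/(2\alpha+1)$, then $D^*_w=o(D^*)$.}
\end{theorem}

The proof is in Appendix C. No load waits more than $L$ periods, yet a forecast of any fixed length leaves the leading term unchanged. The reason is that a backlog is passed from old loads to new ones and outlives all of them.

\begin{theorem}
{\it Suppose that arrivals are observed, while each load reports its private deadline and criticality on arrival. Let its utility be its willingness to pay less its payment, and let service after its true deadline be unacceptable. For every cap, $M_{\bar q}$ admits payments, computed at the time of service, under which truthful reporting is a dominant strategy and gives nonnegative utility.}
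\end{theorem}

The proof is in Appendix D. The impossibility bounds in Theorems 2 and 3 apply to algorithms that observe the true types. Eliciting the types therefore costs nothing at order $\eps^r$.

\section{Case Study}
Let arrivals and generation be Poisson with common mean $N$, so that $v=1/N$. Let every load have the same fixed laxity $L$. A fraction $p<1$ of the loads has zero criticality, and the others have criticality uniform on $(0,1/L)$. Then $\alpha=1$, $\theta=1/3$, $\kappa=(1-p)L^2$ and $g_0=pL$. Table I lists the leading terms as $N\to\infty$. They are evaluated from the formulas and are not simulation results.

\begin{table}[h]
\centering
\caption{Leading Terms in a Balanced Poisson Market}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Population & Cap, in loads & $C^*$ & $C[M_o]$ & $D^*$ & $r$\\ \hline
$p=0$ & $3^{1/3}(LN)^{2/3}$ & $1.040\,(LN)^{-2/3}$ & $0.808\,(LN)^{-2/3}$ & $0.232\,(LN)^{-2/3}$ & $4/3$\\ \hline
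$p>0$ & $pLN$ & $(pLN)^{-1}$ & $(pLN)^{-1}$ & $1.152\,(1-p)^{1/3}p^{-2}(LN)^{-4/3}$ & $8/3$\\ \hline
\end{tabular}
\end{table}

For comparison, serving every load on arrival has deviation asymptotic to $(\pi N)^{-1/2}$, which is the linear rate. For $p=0$ the oracle saves about $22\%$ of the best online cost, and the forecast threshold is $N^{1/3}$ periods. Any fixed positive share of loads that wait for free doubles the rate in this example.

\section{Conclusion}
We determined the optimal deviation from optimality, with its constant, in large matching markets near balance. A capped backlog of the least critical loads attains it and can be implemented truthfully. The expansions require i.i.d.\ light-tailed inputs, bounded laxity and a power law for small criticalities. Far from balance we show only that the deviation is $o(\eps^r)$. Theorem 1 makes no assumption on generation, so it is also available for the study of correlated supply.

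\begin{thebibliography}{99}
\bibitem{mpk} D. Muthirayan, M. Parvania, and P. P. Khargonekar, ``Online algorithms for dynamic matching markets in power distribution systems,'' arXiv:2003.06971, 2020.
\bibitem{drl} M. Majidi, D. Muthirayan, M. Parvania, and P. P. Khargonekar, ``Dynamic matching markets in power grid: Concepts and solution using deep reinforcement learning,'' arXiv:2104.05654, 2021.
\bibitem{sub} A. Subramanian, M. Garcia, D. Callaway, K. Poolla, and P. Varaiya, ``Real-time scheduling of distributed resources,'' \emph{IEEE Trans. Smart Grid}, vol. 4, 2013.
\bibitem{bitar} E. Bitar and Y. Xu, ``Deadline differentiated pricing of deferrable electric loads,'' arXiv:1407.1601, 2014.
\bibitem{mrd} D. Madjidian, M. Roozbehani, and M. A. Dahleh, ``Emulating batteries with deferrable energy demand: Fundamental trade-offs and scheduling policies,'' arXiv:1611.03765, 2016.
\bibitem{pkh} E. Plambeck, S. Kumar, and J. M. Harrison, ``A multiclass queue in heavy traffic with throughput time constraints: Asymptotically optimal dynamic controls,'' \emph{Queueing Syst.}, vol. 39, 2001.
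\bibitem{atar} R. Atar and M. Shifrin, ``An asymptotic optimality result for the multiclass queue with finite buffers in heavy traffic,'' arXiv:1412.6775, 2014.
\bibitem{ht} J. M. Harrison and M. I. Taksar, ``Instantaneous control of Brownian motion,'' \emph{Math. Oper. Res.}, vol. 8, 1983.
\bibitem{ssx} J. Spencer, M. Sudan, and K. Xu, ``Queuing with future information,'' \emph{Ann. Appl. Probab.}, vol. 24, pp. 2091--2142, 2014.
\bibitem{xu} K. Xu, ``Necessity of future information in admission control,'' arXiv:1506.04263, 2015.
\bibitem{ata} B. Ata and X. Peng, ``An optimal callback policy for general arrival processes: A pathwise analysis,'' \emph{Oper. Res.}, vol. 68, 2020.
\bibitem{gr} L. Goldstein and G. Reinert, ``Stein's method and the zero bias transformation with application to simple random sampling,'' \emph{Ann. Appl. Probab.}, vol. 7, 1997.
\bibitem{mo} S. A. Molchanov and E. Ostrovskii, ``Symmetric stable processes as traces of degenerate diffusion processes,'' \emph{Theory Probab. Appl.}, vol. 14, 1969.
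\bibitem{ms} P. Milgrom and I. Segal, ``Clock auctions and radio spectrum reallocation,'' \emph{J. Polit. Econ.}, vol. 128, 2020.
\bibitem{massart} P. Massart, ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality,'' \emph{Ann. Probab.}, vol. 18, 1990.
\bibitem{feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed. Wiley, 1971.
\end{thebibliography}

\section*{Appendix A: Proof of Theorem 1}
Call a load \emph{open} at $i$ if $a\le i<d$, whether or not it has been served. The open loads are those that arrived at $i-n+1$ with $\ell\ge n$, for some $1\le n\le L$. Also $g(\lambda)=\sum_{n=1}^L\PP(\ell\ge n,b\le\lambda)$. Hence, for $t-L<i\le t$, the open mass with $b\le\lambda$ is within $L\rho$ of $g(\lambda)$. By taking limits, the open mass with $b<\lambda$ is within $L\rho$ of $g(\lambda-)$, where $g(0-)=0$.

Let $Q_t(\lambda)$ be the mass held at $t$ with $b\le\lambda$. Then $B_t=\int_0^1(Q_t-Q_t(\lambda))\,d\lambda$. Held loads are open, so $Q_t(\lambda)\le\min\{Q_t,g(\lambda)+L\rho\}$. This proves (i). For (ii) it suffices to show that
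\begin{equation}
Q_t(\lambda)\ge\min\{q_t,\,g(\lambda)-\rho'\}\qquad(0\le\lambda\le1). \label{track}
\end{equation}
Indeed, $\lambda=1$ then gives $Q_t=q_t$, and integration gives the bound on $B_t$.

Suppose $Q_t(\lambda)<q_t$. Then every load listed at $t$ with $b\le\lambda$ is held. If all open loads with $b\le\lambda$ are held at $t$, (\ref{track}) follows. Otherwise let $k$ be the first load, in the order of step 2, that is open but not held at $t$. Its criticality $b^*$ is at most $\lambda$, so it was served in a period $i$ with $t-L<i<t$. In that period a mass of exactly $q_i$ was held, all of it preceding $k$. The following three disjoint groups are held at $t$.
\begin{enumerate}
\item The loads open at $t$ with $b<b^*$, by the choice of $k$. Their mass is at least $g(b^*-)-L\rho$.
\item The loads held at $i$ with $b=b^*$. They precede $k$, so their deadlines are at least $d^k>t$. They are thus open at $t$, and are held by the choice of $k$. Their mass is at least $q_i-g(b^*-)-L\rho$.
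\item The arrivals at $t$ with $\ell\ge1$ and $b^*\le b\le\lambda$. Their mass is at least $(g(\lambda)-g(b^*-))/L-2\rho$.
\end{enumerate}
The total mass is less than $q_t\le q_i+L\rho$. Therefore $g(\lambda)-g(b^*-)\le L(3L+2)\rho$. The first group alone now gives $Q_t(\lambda)\ge g(\lambda)-(3L^2+3L)\rho\ge g(\lambda)-\rho'$. $\blacksquare$

\section*{Appendix B: Proof of Theorems 2 and 3}
A quantity is \emph{negligible} if it is $O(\eps^n)$ for every $n$. We write $\simeq$, $\preceq$ and $\succeq$ for relations that hold up to an additive $o(\eps^r)$. Note that $\eps^r$ has the order of $v/R$ if $g_0=0$, and of $vR$ if $g_0>0$. Also $1/N\le K\eps^2$, and $\rho/R$ is eventually smaller than a positive power of $\eps$.

The left derivative $h'(q)$ is the length of $\{\lambda\in[0,1]:g(\lambda)<q\}$. It vanishes exactly when $q\le g_0$, and equals one when $q>g(1)$. Assumption 2 gives $h'(g_0+z)\sim(z/\kappa)^\beta$ as $z\downarrow0$. Since $R^2(R/\kappa)^\beta=v$,
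\begin{equation}
\frac{R^2}{v}h'(g_0+Rz)\to(z^+)^\beta,\qquad \frac Rv h(g_0+Rz)\to H(z) \label{scale}
\end{equation}
locally uniformly in $z$. Shifting the arguments by $o(R)$ does not change these limits.

Put $\delta_\eps=\Delta\bar R/v$, where $\bar R=R$ if $g_0=0$ and $\bar R=g_0$ otherwise. In Steps (ii)--(vi) we assume that $|\delta_\eps|\le\log^2(1/\eps)$, and that $\delta$ is finite if $g_0=0$. Step (vii) treats the remaining cases. This suffices, by passing to subsequences.

\medskip
{\it Step (i): Reduction to a scalar problem.} By Assumption 1, the events $|n_t-\mu_n|>N\rho/4$ and $|S_t-\mu_s|>N\rho/4$ have negligible probability. They also contribute negligibly to the first two moments of $x_t-\Delta$.

The empirical distribution function of $n$ independent samples has uniform error above $y$ with probability at most $2e^{-2ny^2}$ \cite{massart}. For each $i$, apply this to the variable that equals $b$ if $\ell\ge i$ and $2$ otherwise. Given $|n_t-N|\le N\rho/4$, period $t$ fails to be $\rho$-regular with probability at most $2Le^{-N\rho^2/4}$. This is negligible, because $N\rho^2\ge\log^4(1/\eps)/K$.

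For a nonnegative random sequence $q$ with $q_0=q_T=0$, define
\[
J^\pm[q]=\frac1T\,\E\sum_{t=1}^T\big[(q_{t-1}+x_t-q_t)^++h(q_t\pm\rho')\big].
\]
The cost of a period, and also $h(Q_t)$, is at most twice the mass that arrived in the last $L+1$ periods. This mass has bounded second moment. By the Cauchy--Schwarz inequality, events of negligible probability thus contribute negligibly. The periods $t\le2L$ and $t=T$ contribute $O(1/T)=o(\eps^r)$. Theorem 1 now gives
\begin{equation}
C[M]\succeq J^-[Q]\ \text{ for every schedule},\qquad C[\text{tracking }q]\preceq J^+[q]. \label{red}
\end{equation}
The second relation requires that $q_t\le g(1)-\rho'$, and that $\PP(q_t>q_{t-1}+\rho)$ be negligible uniformly in $t$. The targets may depend on the future.

\medskip
{\it Step (ii): A drift inequality.} Let $\xi_t=x_t\II\{|x_t|\le\rho\}$, and let $\xi$ have the same law. Since $\Delta=o(\eps)$, the error $\E|x_t-\xi_t|$ is negligible. We may therefore replace $x_t$ by $\xi_t$ in $J^\pm$. Moreover $\E\xi^2\sim2v$ and $\rho|\E\xi|/\E\xi^2\to0$. In particular, $\xi$ takes both signs.

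Put $\varsigma(y)=\int_0^ye^{-\eta z}dz$. As $\eta$ increases over $\mathbb R$, $\E\varsigma(\xi)$ decreases continuously from $+\infty$ to $-\infty$. Choose $\eta$ so that $\E\varsigma(\xi)=0$, and put $\tv=\E\int_0^\xi\varsigma(z)\,dz$. If $\phi'$ is locally absolutely continuous, variation of constants gives
\begin{equation}
\phi(q+y)-\phi(q)=\phi'(q)\varsigma(y)+\int_0^y(\phi''+\eta\phi')(q+z)\,\varsigma(y-z)\,dz. \label{taylor}
\end{equation}
For either sign of $y$, the last integral has a nonnegative weight of total mass $\int_0^y\varsigma$. Taking $\phi(q)=q$ shows that $\E\xi=\tv\eta$.

For $|y|\le\rho$, the difference $y-\varsigma(y)$ has the sign of $\eta$ and absolute value at least $y^2(1-e^{-|\eta|\rho})/(2\rho)$. Hence $1-e^{-|\eta|\rho}\le2\rho|\E\xi|/\E\xi^2\to0$. It follows that
\[
\eta\rho\to0,\qquad \tv\sim v,\qquad \eta\bar R=(1+o(1))\delta_\eps+o(1).
\]

Let $m\ge0$ be nonincreasing on $\mathbb R$, with $I_m(y)=\int_0^\infty m(y+z)e^{\eta z}dz$ finite. Define the \emph{potential of $m$} by $\phi(0)=0$ and $\phi'=1-I_m/\tv$. It is convex, $\phi'\le1$, and $\tv(\phi''+\eta\phi')=\E\xi+m$ almost everywhere. By (\ref{taylor}), for every real $q$,
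\begin{equation}
\E\xi+m(q+\rho)\ \le\ \E\phi(q+\xi)-\phi(q)\ \le\ \E\xi+m(q-\rho). \label{drift}
\end{equation}
We also put $\omega(z)=\int_0^ze^{\eta y}dy$, and note that for $z>0$
\begin{equation}
-(1/\omega)'(z)=\chi(\eta z)/z^2\le 1/z^2. \label{omega}
\end{equation}

\medskip
{\it Step (iii): The best online cost.} We show that, for the caps in the theorems,
\begin{equation}
C^*\simeq C[M_{\bar q}]\simeq\begin{cases}\Delta+H(z_\delta)\,v/R,&g_0=0,\\ \Delta+\tv/\omega(g_0),&g_0>0.\end{cases} \label{online}
\end{equation}

\emph{Lower bound.} Let $f(y)=h(y-\rho'-2\rho)$ and $m=(\gamma-f)^+$, where $\gamma>0$ is the unique number with $I_m(0)=\tv$. The potential satisfies $0\le\phi'\le1$ on $[0,\infty)$. For any online algorithm, put $Z_t=Q_t+\rho$. Then
\[
(Q_{t-1}+\xi_t-Q_t)^+\ge\phi(Z_{t-1}+\xi_t)-\phi(Z_t).
\]
Since $\xi_t$ is independent of $Z_{t-1}$, (\ref{drift}) bounds the expectation of the right side below by
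\[
\E\phi(Z_{t-1})-\E\phi(Z_t)+\E\xi+\gamma-\E h(Q_{t-1}-\rho').
\]
Summing, and using $Q_0=Q_T$ and (\ref{red}), gives $C^*\succeq\Delta+\gamma$.

If $g_0=0$, then (\ref{zd}), (\ref{scale}) and monotonicity in $\gamma$ give $\gamma R/v\to H(z_\delta)$. If $g_0>0$, define $z^*$ by $f(z^*)=\gamma$. Then $\gamma\omega(g_0)\le\tv\le\gamma\omega(z^*)$. The first inequality gives $\gamma\le\tv(|\eta|+1/g_0)=o(v/R)$, so $z^*=g_0+o(R)$ by (\ref{scale}). Now (\ref{omega}) gives $\gamma\simeq\tv/\omega(g_0)$.

\emph{Upper bound.} Take any real cap $\bar q>0$, and let $m$ vanish on $[\bar q,\infty)$ with $I_m(0)=\tv$. Its potential has $\phi'\le0$ on $(-\infty,0]$ and $\phi'=1$ on $[\bar q,\infty)$. Thus
\[
(y-\bar q)^++\phi(\min\{\bar q,y^+\})\le\phi(y),
\]
and the left side is $1$-Lipschitz in $y$. Apply (\ref{drift}) along the capped recursion and sum, using $\phi\ge0$. The mean overflow $\bar p=T^{-1}\E\sum_t(q_{t-1}+x_t-\bar q)^+$ satisfies
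\begin{equation}
\bar p\le\E\xi+\E|x_1-\xi_1|+\frac1T\,\E\sum_{t=1}^Tm(q_{t-1}-\rho). \label{cap}
\end{equation}
The choice $m(y)=\tv\,\II\{y<\bar q\}/\omega(\bar q)$ gives
\begin{equation}
\bar p\preceq\Delta+\tv/\omega(\bar q). \label{over}
\end{equation}
These two bounds hold for every horizon, and also when the recursion is driven by $\xi_t$. For the caps in the theorems, resetting $q_T$ to zero costs $O(1/T)$, and the targets meet the conditions of (\ref{red}).

If $g_0>0$, then $h(q_t+\rho')=0$ and $\bar q=g_0-O(\rho)$. So (\ref{over}) and (\ref{omega}) prove (\ref{online}). If $g_0=0$, take instead $f(y)=h(y+\rho'+\rho)$ and $m=A_\eps(f(\bar q)-f)^+$, with $A_\eps$ chosen so that $I_m(0)=\tv$. By (\ref{zd}) and (\ref{scale}), $A_\eps\to1$. For $0\le q\le\bar q$,
\[
m(q-\rho)+h(q+\rho')\le\max\{A_\eps,1\}f(\bar q)\simeq H(z_\delta)\,v/R .
\]
Together with (\ref{cap}) and (\ref{red}), this proves (\ref{online}).

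\medskip
{\it Step (iv): The oracle decides level by level.} Extend $(\xi_t)$ to an infinite i.i.d.\ sequence, and put $X_t=\xi_1+\dots+\xi_t$. Let $j$ be either of the functions $j^\pm(z)=h'(z\pm(\rho'+\rho))$.

A \emph{run} at level $y$ is a maximal interval of times $t\ge0$ on which $X_t>y$. It is \emph{born} at $t\ge1$ if $t$ is its first time, that is, if $X_{t-1}\le y<X_t$. Its \emph{rent} is the sum of $j(X_i-y)$ over its times $i$. Define a finite measure $\nu$ on $[0,\infty]$ as follows: $\nu(E)$ is the expected length of the set of levels at which a run is born at time $1$ with rent in $E$. Any other birth time gives the same measure. Put
\begin{equation}
V=\int\min\{a,1\}\,\nu(da)=\int_0^1\nu((a,\infty])\,da, \label{V}
\end{equation}
and write $V^\pm$ when $j=j^\pm$. We claim that
\begin{equation}
V^-\preceq C[M_o]\preceq V^+. \label{oracle}
\end{equation}

For a nonnegative sequence $q$, put $Y_t=X_t-q_t$. Then
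\begin{equation}
(q_{t-1}+\xi_t-q_t)^++\int_0^{q_t}j=\int\Big[\II\{Y_{t-1}\le y<Y_t\}+\II\{Y_t\le y<X_t\}\,j(X_t-y)\Big]dy. \label{layer}
\end{equation}
Take $q=Q$, and consider a run at level $y$ born at $t\le T$. Then $Y_{t-1}\le y$. If $Y$ exceeds $y$ at some time $i\le T$ of the run, the first term in brackets contributes at least one during the run. Otherwise the run ends before $T$, because $Y_T=X_T$, and the second term contributes its whole rent. Sum over runs and take expectations. Since $h(Q_t-\rho')\ge\int_0^{Q_t}j^-$, the lower bound in (\ref{oracle}) follows from (\ref{red}).

For the upper bound use $j^+$. Call a run \emph{cheap} if it does not contain time $0$ and its rent is below one. As $y<X_t$ decreases, the run containing $t$ and its rent can only grow. The levels at which this run is cheap therefore form an interval with upper end $X_t$. Let $q_t$ be its length.

If $Y_{t-1}<y<Y_t$, the run at level $y$ containing $t$ is not cheap. It cannot contain $t-1$, since it would then be cheap. So in (\ref{layer}), for almost every level, a cheap run pays at most its rent, and any other run pays only one unit at birth. Runs containing time $0$ pay nothing. The expected total up to $T$ is at most $TV^+$.

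We check that these targets can be tracked. A level that is cheap at $t$ was either cheap at $t-1$ or lies in $[X_{t-1},X_t)$. Hence $q_t\le q_{t-1}+\rho$. Fix $z_1\in(g_0,g(1))$. Steps are at most $\rho$, so a run with $X_t-y\ge z_1+\rho/h'(z_1)$ has rent above one. Hence $q_t\le z_1+O(\rho)$.

Now replace $q_t$ by $\lfloor Nq_t+\Upsilon\rfloor/N$, using a single uniform variable $\Upsilon$ on $[0,1)$. This rounding is monotone and unbiased, and it commutes with adding multiples of $1/N$. It therefore preserves the bound on increments and the expectation of $(q_{t-1}+\xi_t-q_t)^+$. It raises $q_t$ by at most $\rho$, so the holding term of $J^+$ is at most $h(\rho'+\rho)+\int_0^{q_t}j^+$, where $h(\rho'+\rho)=o(\eps^r)$. Setting the last target to zero costs $O(1/T)$. The oracle does at least as well as tracking these targets, so (\ref{red}) completes the proof of (\ref{oracle}).

\medskip
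{\it Step (v): The Laplace exponent of $\nu$.} Fix $s>0$, and put
\[
\Psi(s)=\int(1-e^{-sa})\,\nu(da),\qquad G(z)=1-e^{-sj(z)} .
\]
For large $z$, $G$ equals a constant $G_\infty>0$. Let $\zeta>\eta^+$ solve $\tv\zeta(\zeta-\eta)=G_\infty$. Let $U$ be the solution on $\mathbb R$ of
\begin{equation}
\tv(U''+\eta U')=GU \label{U}
\end{equation}
that equals $e^{-\zeta z}$ for large $z$, and put $F(y)=\int_y^\infty GU$. The identities
\[
\tv(U'+\eta U)=-F,\qquad \tv U=I_F
\]
hold for large arguments, and hence everywhere by (\ref{U}). The second shows that $U$ has no largest zero, so $U>0$. Consequently $F$ is positive and nonincreasing, and so is $U$. We claim that
\begin{equation}
\frac{F(0)}{U(-3\rho)}\le\Psi(s)-\E\xi\le\frac{F(0)}{U(2\rho)}. \label{lap}
\end{equation}

To prove this, we represent $\Psi(s)$ as an overflow rate. Take i.i.d.\ caps $\Theta_t\in[0,\infty]$, independent of $X$, with $\PP(\Theta_t<z)=G(z)$ for $z>0$. Let $q_0=0$ and $q_t=\min\{\Theta_t,(q_{t-1}+\xi_t)^+\}$. During a run born at level $y$, the sequence $Y=X-q$ crosses $y$ upward at the first time with $\Theta_t<X_t-y$, and at no other time. Given $X$, a run of rent $a$ has such a crossing with probability $1-e^{-sa}$. There are no other upward crossings. The levels whose runs are still uncrossed and in progress at time $n$ have length $q_n$. Hence the expected overflow in $n$ periods lies between $n\Psi(s)-\E q_n$ and $n\Psi(s)$.

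The steps are bounded, and each cap is below a fixed number with positive probability. So $\E q_n$ is bounded in $n$, and $\Psi(s)$ is the long-run overflow rate.

Write $q=q_{t-1}$ and $y=q+\xi_t$. The overflow is $y^+-q_t$, and for any potential
\begin{equation}
\E[y^+-q_t+\phi(q_t)\mid q,\xi_t]=\phi(y^+)+\int_0^{y^+}G\,(1-\phi'). \label{onestep}
\end{equation}
First take $m(z)=F(z+2\rho)/U(2\rho)$. Then $1-\phi'(z)=U(z+2\rho)/U(2\rho)$, so $\phi(y^+)\le\phi(y)$. The integral in (\ref{onestep}) is at most $(F(0)-F(q+\rho))/U(2\rho)$. By (\ref{drift}), the mean of (\ref{onestep}) given $q$ is at most $\phi(q)+\E\xi+F(0)/U(2\rho)$.

Next take $m(z)=F(z-2\rho)/U(-3\rho)$. Then $\phi'\ge0$ on $[-\rho,\infty)$, so $\phi(y^+)\ge\phi(y)$. The integral is at least $(F(0)-F(q-\rho))/U(-3\rho)$. The mean given $q$ is now at least $\phi(q)+\E\xi+F(0)/U(-3\rho)$. In both cases $0\le\phi(q_n)\le q_n$, so averaging over time proves (\ref{lap}).

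\medskip
{\it Step (vi): Passage to the limit.} Put $u_\eps(z)=U(g_0+Rz)/U(g_0)$. By (\ref{scale}) and (\ref{U}), $u_\eps$ solves a linear equation whose coefficients converge locally uniformly to those of (\ref{ode}), with drift $\delta'=\lim\eta R$. Here $\delta'=\delta$ if $g_0=0$, and $\delta'=0$ if $g_0>0$.

Let $u_1$ be the solution of the limit equation with $u_1(0)=0$ and $u_1'(0)=1$. It is increasing on $[0,\infty)$, since $e^{\delta'z}u_1'$ is. Then $u_1'+\delta'u_1\to\infty$, so $u_1$ is unbounded. Hence (\ref{ode}) has at most one bounded solution. The value $u_\eps(1)\in(0,1]$ is an affine function of $u_\eps'(0)$, with convergent intercept and with slope tending to $u_1(1)>0$. So $u_\eps'(0)$ is bounded. Every limit point gives a solution with values in $[0,1]$ on $[0,\infty)$. Thus the bounded solution $u$ exists, and $u_\eps\to u$ in $C^1$ on compact subsets of $\mathbb R$. Since $F=-\tv(U'+\eta U)$,
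\begin{equation}
\frac{F(y)}{U(y')}=\frac vR\big(\psi_{\delta'}(s)-\delta'+o(1)\big)\qquad\text{for }y,y'=g_0+O(\rho). \label{ratio}
\end{equation}
For $\delta'=0$, $u(z)$ is a multiple of $\sqrt z\,K_\theta(2\theta\sqrt s\,z^{1/(2\theta)})$, where $K_\theta$ is the modified Bessel function. Near zero, $K_\theta(2x)$ is proportional to $x^{-\theta}/\Gamma(1-\theta)-x^\theta/\Gamma(1+\theta)+O(x^{2-\theta})$. Therefore
\begin{equation}
\psi_0(s)=\theta^{2\theta}\,\frac{\Gamma(1-\theta)}{\Gamma(1+\theta)}\,s^\theta. \label{psi0}
\end{equation}

We use the continuity theorem \cite[Sec.~XIII.1, Thm.~2a]{feller}. It states that if the Laplace transforms of measures on $[0,\infty)$ have a finite limit for every $s>0$, then the limit is the transform of a measure, and the distribution functions converge at its continuity points. The limits below are the same for $j^+$ and $j^-$.

\emph{The case $g_0=0$.} By (\ref{lap}) and (\ref{ratio}), $\Psi(s)R/v\to\psi_\delta(s)$. The function $\Psi(s)/s$ is the Laplace transform of the measure $\nu((a,\infty])\,da$, whose distribution function is concave. So $V_\delta$ exists, and is concave and continuous on $(0,\infty)$. By (\ref{V}) and (\ref{oracle}), $C[M_o]\simeq V_\delta(1)v/R$. Subtracting this from (\ref{online}), and using $C[M_o]\to0$, proves the expansion in Theorem 2.

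For $\delta=0$, (\ref{zd}) reads $\theta z_0^{1/\theta}=1$. Together with (\ref{psi0}), this gives
\[
z_0=\theta^{-\theta},\qquad H(z_0)=\frac{\theta^\theta}{1-\theta},\qquad V_0(a)=\frac{\theta^{2\theta}a^{1-\theta}}{(1-\theta)\Gamma(1+\theta)} .
\]
The function $\log\Gamma(1+\theta)-\theta\log\theta$ vanishes at $0$ and $1$. Its second derivative is $\sum_{n\ge1}(n+\theta)^{-2}-1/\theta<0$. Hence $\theta^\theta<\Gamma(1+\theta)$, and (\ref{closed}) follows.

\emph{The case $g_0>0$.} To the left of $y_0=g_0-\rho'-\rho$, $G$ vanishes and $F$ is constant. For $|y|\le3\rho$, the identity $\tv U=I_F$ gives
\[
\frac{\tv U(y)}{F(0)}=\omega(y_0-y)+e^{\eta(y_0-y)}\frac{\tv U(y_0)}{F(y_0)}=\omega\Big(g_0+\frac{R}{\psi_0(s)}+o(R)\Big).
\]
The last equality uses (\ref{ratio}), $\eta R\to0$ and $\omega(z+z')=\omega(z)+e^{\eta z}\omega(z')$. By (\ref{lap}) and (\ref{omega}),
\begin{equation}
\Psi(s)\simeq\Delta+\frac{\tv}{\omega(g_0)}-\frac{vR}{g_0^2}\,\frac{\chi(\delta)}{\psi_0(s)}. \label{second}
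\end{equation}

A run has positive rent exactly when $X_t-y$ exceeds $g_0\mp(\rho'+\rho)$ during the run. As in Step (v), $\nu((0,\infty])$ is therefore the long-run overflow rate for that fixed cap. By (\ref{over}) and (\ref{omega}), $\nu((0,\infty])\preceq\Delta+\tv/\omega(g_0)$. The reverse relation follows from $\nu((0,\infty])\ge\Psi(s)$ and (\ref{second}), since $s$ can be arbitrarily large. Thus $\nu((0,\infty])\simeq C^*$ by (\ref{online}). Subtracting (\ref{second}),
\[
\frac{g_0^2}{vR}\int_{(0,\infty)}e^{-sa}\,\nu(da)\to\frac{\chi(\delta)}{\psi_0(s)},
\qquad\text{and so}\qquad
\frac{g_0^2}{vR}\,\nu((0,a])\to\frac{\chi(\delta)\,a^\theta}{\theta^{2\theta}\Gamma(1-\theta)} .
\]
By (\ref{V}), $V=\nu((0,\infty])-\int_0^1\nu((0,a])\,da$. Bounded convergence, (\ref{oracle}) and (\ref{online}) now prove the expansion in Theorem 3.

\medskip
{\it Step (vii): Large imbalance.} It remains to treat $|\delta_\eps|\to\infty$ when $g_0=0$, and $|\delta_\eps|>\log^2(1/\eps)$ when $g_0>0$. We have $C[M_o]\ge\Delta^+$ and $1-C[M_o]\ge1/2-\eps$. So it suffices to find a cap with $C[M_{\bar q}]\preceq\Delta^+$.

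If $\Delta>\rho/2$, take $\bar q=0$. The cost is $\Delta+\E(-x_1)^+$, and the second term is negligible.

Otherwise $\PP(x_t>\rho)$ is negligible, so (\ref{red}) applies to the caps below. Put $\hat\delta=\min\{|\delta_\eps|,\log^2(1/\eps)\}$. Let $\hat x_t$ be $x_t$ shifted to have mean $\mathrm{sign}(\Delta)\hat\delta v/\bar R$. Step (ii) and (\ref{over}) apply to $\hat x_t$, with $|\eta|\bar R\sim\hat\delta$.

The capped recursion is monotone in its inputs. If $\Delta<0$, then $x_t\le\hat x_t$, so the overflow is no larger for $x$ than for $\hat x$. If $\Delta>0$, the same is true of the underflow $(-q_{t-1}-x_t)^+$. For either input, mean overflow less mean underflow equals the mean input up to $O(1/T)$. In both cases (\ref{over}) yields
\[
\bar p\preceq\Delta^++\frac{\tv|\eta|}{e^{|\eta|\bar q}-1}.
\]
If $g_0=0$, take $\bar q\sim R\hat\delta^{-1/2}$. Then the last term and $h(\bar q+\rho')$ are both $o(v/R)$. If $g_0>0$, take the cap of Theorem 3. Then the last term is negligible and $h(\bar q+\rho')=0$. $\blacksquare$

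\section*{Appendix C: Proof of Theorem 4}
We use the notation of Appendix B. Here $\E\xi$ is negligible, and $(R/\eps)^2$ has order $\eps^{-2/(2\alpha+1)}$.

{\it Step (i): Short forecasts.} Let $\tau<2/(2\alpha+1)$. Put $\rho_w=\rho\sqrt w\log(1/\eps)$, which is $o(R)$, and $\Sigma_t=\xi_{t+1}+\dots+\xi_{t+w}$. By Hoeffding's inequality, $\PP(|\Sigma_t|>\rho_w)$ is negligible. Repeat the lower bound in Step (iii) of Appendix B with
\[
Z_t=Q_t+\Sigma_t+\rho_w+\rho,\qquad f(y)=h(y-\rho'-2\rho-2\rho_w).
\]
Replace $\phi(y)$ by $\phi(y^+)$, which is nondecreasing and $1$-Lipschitz on $\mathbb R$. We have
\[
Q_{t-1}+\xi_t-Q_t=Z_{t-1}+\xi_{t+w}-Z_t,
\]
and $\xi_{t+w}$ is independent of all that the algorithm knows at $t-1$. When $|\Sigma_{t-1}|\le\rho_w$, we have $Z_{t-1}\ge\rho$, and the drift of the potential is at least $\E\xi+\gamma-h(Q_{t-1}-\rho')$ as before. Otherwise the drift is at least $-\rho$. Since $Z_0$ and $Z_T$ have the same law, summation gives $C[M]\succeq\gamma$. As $\rho_w=o(R)$, we still have $\gamma\simeq H(z_0)v/R\simeq C^*$. Since $D^*_w\le D^*$ and $\Phi(0)>0$, it follows that $D^*_w\sim D^*$.

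{\it Step (ii): Long forecasts.} Let $\tau>2/(2\alpha+1)$. In Step (iv) of Appendix B, require in addition that a cheap run last at most $w$ periods. The forecast then reveals at birth whether a run is cheap. Increments after $T$ can be simulated. The cheap levels still form an interval, and the rest of the construction is unchanged. The additional cost per period is at most $e_w$, where
\[
e_n=\E\Big(\min_{1\le i\le n}X_i\Big)^+=\E\Big(X_n-\max_{0\le i<n}X_i\Big)^+ .
\]
The second expression follows by reversing the increments. The first shows that $e_n$ is nonincreasing. Summing the second and applying Doob's inequality,
\[
we_w\le\sum_{n=1}^we_n=\E\max_{0\le i\le w}X_i\le2\eps\sqrt w+w|\E\xi| .
\]
Thus $e_w=o(v/R)$. The resulting algorithm has $C[M]\preceq V^+\simeq C[M_o]$, so $D^*_w=o(D^*)$. $\blacksquare$

\section*{Appendix D: Proof of Theorem 5}
Fix the generation, the arrivals and the reports of all loads other than $k$. The targets $q_t$ do not depend on any report. Consider a reference execution in which $k$ has no deadline and heads the list until it is served. For $t\ge a^k$, let $\lambda_t$ be the reported criticality of the first listed load that is not held in this execution, with $\lambda_t=1$ if there is none. From the first period $t\ge a^k$ with $q_t=0$ onward, set $\lambda_t=-1$ instead. These numbers do not depend on the report $(\hat d,\hat b)$ of $k$, and $\lambda_t$ is known in period $t$.

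As long as $k$ is held, the actual and reference executions hold the same loads. Hence, if $k$ is unserved at the start of a period $t<\hat d$, it is held when $\hat b<\lambda_t$ and is served when $\hat b>\lambda_t$.

Put $\bar\lambda_t=\min_{a^k\le i\le t}\lambda_i$. Charge $k$ the grid price, less a rebate of $\bar\lambda_t$ for each period $t$ in which it is held. If it is served in period $t'\le d^k$, its utility is
\[
\sum_{t=a^k}^{t'-1}(\bar\lambda_t-b^k).
\]
The summands do not depend on the report. A truthful load is held in every period $t<d^k$ with $\bar\lambda_t>b^k$, and in no period with $\bar\lambda_t<b^k$. It therefore collects all the positive summands before its deadline and no negative ones. Its utility is nonnegative, and no other report gives more. $\blacksquare$

\end{document}
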